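# SAMPLING AND COUNTING SOLUTIONS OF THE CONVEX COST INTEGER DUAL NETWORK FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex cost integer dual network flow problem asks for integer node potentials that minimize a sum of convex functions of potential differences. It is solvable in time polynomial in the size of the network and log U, where U is the largest range of a difference. We study how to draw a solution with probability proportional to exp(−cost), and how to estimate the total weight of all solutions, with the same dependence on U.

Our main result is a proximity theorem for this distribution. On a network with n free nodes, requiring all potentials to be multiples of α (when this is feasible) moves a random solution by at most nα under a suitable coupling, whatever the convex costs. Sampling therefore reduces to O(log U) sampling problems of polynomial range on the same network.

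We derive three consequences. First, on general networks, approximate sampling and counting are equivalent to approximately counting independent sets in bipartite graphs (#BIS). Second, on every network we can generate in polynomial time a point that lies, with high probability, within distance n of a true sample. Achieving distance $n^{1-c}$ for a constant c > 0 is #BIS-hard. Third, if the network including its reference node is planar, there are a polynomial time approximate sampler and a fully polynomial randomized approximation scheme for arbitrary convex costs given by an oracle.

## 1. INTRODUCTION

Let G = (N, A) be a connected network with N = {0, 1, …, n} and m arcs. This paper concerns the solutions of the following program:

$$\text{Minimize } f(\mu)=\sum_{(i,j)\in A}F_{ij}(\mu_i-\mu_j) \tag{1a}$$

subject to

$$l_{ij}\le \mu_i-\mu_j\le u_{ij}\quad\text{for all }(i,j)\in A, \tag{1b}$$

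$$\mu_0=0,\ \text{ and }\ \mu_i\text{ is integer for all } i\in N. \tag{1c}$$

The bounds are integers. Each $F_{ij}$ is real-valued and convex on the integers of $[l_{ij},u_{ij}]$, and we set it to +∞ elsewhere. We call $U=\max\{1,\max(u_{ij}-l_{ij})\}$ the *range*, and the vector of differences $\mu_i-\mu_j$, $(i,j)\in A$, the *tension* of μ. We write $\|\mu\|=\max_{i,j\in N}|\mu_i-\mu_j|$.

Program (1) is the convex cost integer dual network flow problem of Ahuja, Hochbaum and Orlin [2003]. A cost on node i is represented by an arc (i, 0). An inequality $\mu_i-\mu_j\le w_{ij}$ with a cost on $w_{ij}$ is represented by subdividing the arc with a node of potential $\mu_j+w_{ij}$.

Their algorithm finds one optimal solution in O(nm log(n²/m) log(nU)) time. In many applications one also wants to know how many schedules are feasible, how uncertain a regression estimate is, or what a typical solution of low cost looks like. These are questions about the *Gibbs distribution* π and the *partition function* Z:

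$$\pi(\mu)=\exp(-f(\mu))/Z,\qquad Z=\sum_\mu \exp(-f(\mu)). \tag{2}$$

With zero costs, Z is the number of integer solutions of a system of difference constraints.

**Assumption 1.** *The costs are given by an evaluation oracle.* We charge unit time for an evaluation, an arithmetic operation (including exp, ln and rounding), and a biased coin flip. Our bounds do not depend on the magnitudes of the costs. For rational data it suffices to compute exp and ln to polynomially many digits, and statements about #BIS refer to this bit model.

**Assumption 2.** *The vector μ = 0 is feasible.* A shortest path computation either proves infeasibility or finds a feasible solution, which we translate to the origin.

An *ε-sampler* returns a feasible solution whose distribution is within total variation distance ε of π. A *fully polynomial randomized approximation scheme* (FPRAS) estimates Z within a factor 1 ± ε with probability at least 3/4. Throughout, 0 < ε ≤ 1/10. Unless stated otherwise, *polynomial* means polynomial in m, log U and 1/ε. We prove four results.

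(1) Let $\pi_\alpha$ be π conditioned on all potentials being multiples of α. Then π and $\pi_\alpha$ have a coupling in which the two solutions are always within distance nα. This is proved in Section 2.

(2) An ε-sampler is obtained from O(log U) calls to a sampler for instances of range O(nm log(2U)/ε) on the same network. This is proved in Section 3.

(3) Problem (1) has a polynomial ε-sampler and an FPRAS if and only if #BIS has an FPRAS. Unconditionally, one can sample up to an additive error n in polynomial time, while additive error $n^{1-c}$ is #BIS-hard. These statements are proved in Section 4. We do not decide whether #BIS has an FPRAS.

(4) If G, including node 0, is planar, then (1) has a polynomial ε-sampler and an FPRAS. This is proved in Section 5. The polynomials have large degree, and we have not optimized them.

We next place these results among earlier work. Hochbaum and Shanthikumar [1990] used the proximity of optimal solutions to reduce separable convex integer optimization over totally unimodular constraints to O(log U) problems of small range. Ahuja, Hochbaum and Orlin [2004] turned this into O(log U) minimum cut computations for (1). Iwata and Shigeno [2002] proved proximity for minimizers of L-convex functions. Results (1) and (2) are the counterparts for the whole distribution. Proximity of optima, with bound nα, is their limiting case when the costs are multiplied by a large constant.

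For sampling, two opposite regimes were understood. When the range is small, threshold variables lead to #BIS (Goldberg and Jerrum [2007], Chen et al. [2015]). When a polytope is wide in every direction, its integer points can be sampled by rounding real points (Kannan and Vempala [1997]). An instance of (1) can mix differences of every width from 1 to U, and then neither method applies. Large numbers can also change the complexity of closely related problems: for monotone inequalities in two integer variables they make even feasibility NP-complete (Lagarias [1985]).

Section 2 uses the monotone couplings of Holley [1974] and Karlin and Rinott [1980]. Its closest predecessor is the log-concavity of the distribution of a single potential, proved by Sheffield [2005]. The resampling step of Section 3 resembles the proximal sampler of Lee, Shen and Tian [2021].

Luby, Randall and Sinclair [2001] gave samplers for particular planar models. Section 5 follows the plan of Jerrum, Sinclair and Vigoda [2004], who allow two defects and learn their weights by annealing. The inequalities of Lemma 8 are known from the theory of Lorentzian polynomials (Brändén and Huh [2020], Brändén, Leake and Pak [2023]).

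The idea behind Lemma 7 is to build a transport one variable at a time and pay for it with a quadratic form. We recall this idea from preprints of OpenAI [2026] on matroid bases and contingency tables. As we recall them, they also count unweighted integer flows, which would give the zero cost case of (4) by planar duality. We cite them from memory and use none of their statements.

## 2. Properties of the Gibbs Distribution

A *weight* is a nonnegative function on $\mathbb Z^d$ with finite nonempty support. We identify it with the distribution proportional to it. The symbols ∧ and ∨ denote the componentwise minimum and maximum, and **1** is the all-ones vector. We write $p^{+k}(x)=p(x-k\mathbf 1)$. The only property of (1) used in this section is

$$p(x)\,p(y)\le p\big((x+k\mathbf 1)\wedge y\big)\;p\big(x\vee(y-k\mathbf 1)\big)\quad\text{for all }x,y. \tag{3}$$

**Lemma 1.** *The weight p = exp(−f) on $\mathbb Z^n$ satisfies (3) for every integer k ≥ 0.*

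**Proof.** Let $\mu_0$ vary. A convex function of a difference is submodular, so f is submodular on $\mathbb Z^{n+1}$. It is also unchanged when a constant is added to all potentials. Hence

$$f(x)+f(y)=f(x+k\mathbf 1)+f(y)\ge f((x+k\mathbf 1)\wedge y)+f(x\vee(y-k\mathbf 1)).$$

If $x_0=y_0=0$ and k ≥ 0, both vectors on the right are zero at node 0. ♦

Condition (3) for all k ≥ 0 says that −ln p is L♮-convex (Murota [2003]).

We shall use the four functions theorem of Ahlswede and Daykin [1978]. It states that if nonnegative, finitely supported functions on $\mathbb Z^d$ satisfy $p_1(x)p_2(y)\le p_3(x\wedge y)p_4(x\vee y)$ for all x and y, then $(\sum p_1)(\sum p_2)\le(\sum p_3)(\sum p_4)$. Write $p\preceq q$ if $p(x)q(y)\le p(x\wedge y)q(x\vee y)$ for all x and y.

**Lemma 2.** *If two weights satisfy $p\preceq q$ and $q\preceq p^{+k}$, there is a coupling of X ∼ p and Y ∼ q with $X\le Y\le X+k\mathbf 1$.*

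**Proof.** Take independent uniform variables $\omega_1,\dots,\omega_d$ in (0, 1). For any weight p, generate $X^p$ coordinate by coordinate. Its i-th coordinate is the $\omega_i$-quantile of the conditional distribution given the earlier coordinates.

We claim that $p\preceq q$ implies $X^p\le X^q$. By the four functions theorem, the marginals of p and q on the first i coordinates are also related by ⪯. Suppose that the first i − 1 generated coordinates are in order. The conditional distributions P and Q of the next coordinate then satisfy P(a)Q(b) ≤ P(b)Q(a) for b < a. Summing over b ≤ t < a gives P((t, ∞)) ≤ Q((t, ∞)) for every t. So the quantiles are in order, which proves the claim.

The construction applied to $p^{+k}$ yields $X^p+k\mathbf 1$. Applying the claim twice, with the same ω, proves the lemma. ♦

We shall impose divisibility on one coordinate at a time. Doing so destroys convexity, but it preserves (3) for those k that are multiples of α. The next lemma needs no more than that.

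**Lemma 3.** *Let p satisfy (3) for all nonnegative multiples k of α. Let p′ be its restriction to the vectors whose i-th coordinate is a multiple of α, and suppose that p′ ≠ 0. Then p′ satisfies (3) for the same values of k. Moreover, X ∼ p and Y ∼ p′ can be coupled so that Y − X always lies in $[0,\alpha]^n$ or in $[-\alpha,0]^n$.*

**Proof.** The operations in (3) preserve divisibility of the i-th coordinate, which gives the first assertion.

Let $p_a$ be the function of the other n − 1 coordinates obtained by setting $x_i=a$, and let $M(a)=\sum p_a$. For a ≤ b, apply (3) with $x_i=a$ and $y_i=b+k$. After translating x, this reads

$$p_a^{+k}(x)\,p_{b+k}(y)\le p_{a+k}(x\wedge y)\,p_b^{+k}(x\vee y).$$

The four functions theorem now gives

$$M(a)M(b+k)\le M(a+k)M(b)\quad\text{for }a\le b\text{ and }k=0,\alpha,2\alpha,\dots \tag{4}$$

We first couple the i-th coordinates. Condition on the residue ρ of $X_i$ modulo α. If ρ = 0, take Y = X. Otherwise put P(s) = M(αs + ρ) and Q(s) = M(αs). For t < s, let k = α(s − t).

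- Taking a = αt and b = αt + ρ in (4) gives P(s)Q(t) ≤ P(t)Q(s).
- Taking a = α(t − 1) + ρ and b = αt gives Q(s)P(t − 1) ≤ Q(t)P(s − 1).

Thus $P\preceq Q\preceq P^{+1}$. By Lemma 2 we can couple $X_i$ and $Y_i$ so that $Y_i-X_i\in\{-\rho,\alpha-\rho\}$.

Now let a and b be the smaller and the larger of the two coupled values, so that a ≤ b ≤ a + α. Condition (3) with k = 0 gives $p_a\preceq p_b$, and with k = α it gives $p_b\preceq p_a^{+\alpha}$. Lemma 2 couples the remaining coordinates as required. ♦

A vector in $[0,\alpha]^n$ or $[-\alpha,0]^n$ has norm at most α. We apply Lemma 3 for i = 1, …, n and compose the n couplings. This yields the proximity theorem.

**Theorem 1.** *Let π be the Gibbs distribution of (1), or of any L♮-convex function on $\mathbb Z^n$ with finite domain. Let α be a positive integer with $\pi(\alpha\mathbb Z^n)>0$. Then X ∼ π and $Y\sim\pi_\alpha$ can be coupled so that $\|X-Y\|\le n\alpha$ with probability one.*

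The bound cannot be lowered below n(α − 1). To see this, take a path from node 0 to node n whose successive differences lie in [0, α − 1]. Then Y = 0, while $X_n=n(\alpha-1)$ with positive probability.

## 3. Scaling Algorithm

In optimization, proximity lets us search a small window around the solution found at the previous scale. In sampling, a window centered at the previous sample can distort the distribution. We use instead the cell of a randomly shifted grid that contains the previous sample.

Let $K=\lceil\log_2(U+1)\rceil$ and $R=\lceil 4nmK/\varepsilon\rceil$. The *α-scaled instance* has the cost functions $t\mapsto F_{ij}(\alpha t)$. It is again of the form (1). Its Gibbs distribution, denoted $\sigma_\alpha$, is that of Y/α for $Y\sim\pi_\alpha$.

```
algorithm scaled sampling;
begin
    α := 2^K and y := 0;
    while α > 1 do
    begin
        α := α/2 and y := 2y;
        for each arc (i, j) do
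        begin
            cut the integers into blocks of length R,
                using an independent uniformly random offset;
            let B(i, j) be the block containing y(i) − y(j);
        end;
        add the bounds μ(i) − μ(j) ∈ B(i, j) to the α-scaled instance;
        y := output of an (ε/2K)-sampler for the resulting instance;
    end;
    return y;
end;
```

Each instance passed to the sampler is feasible, since it contains the current y. Its range is less than R.

**Theorem 2.** *The scaled sampling algorithm is an ε-sampler for (1). It makes K calls to an (ε/2K)-sampler, each on an instance with the same network and range less than R.*

**Proof.** When α > U, the only feasible solution of the α-scaled instance is 0. The initial y therefore has the right distribution.

Consider one iteration, and suppose first that its input and its sampler are exact. The blocks partition the solutions into cells, and the iteration resamples from $\sigma_\alpha$ within the cell of y. Resampling within the cell of a vector $X\sim\sigma_\alpha$, independent of the offsets, would produce exactly $\sigma_\alpha$.

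After doubling, y has the distribution $\sigma_\alpha$ conditioned on even potentials. By Theorem 1 we can couple X and y so that ‖X − y‖ ≤ 2n. On any arc, their differences fall in distinct blocks with probability at most 2n/R. So X and y lie in the same cell except with probability at most 2nm/R ≤ ε/2K.

An inexact sampler adds at most ε/2K to the error. An error in the input distribution is not increased by the iteration. The K iterations therefore have total error at most ε. ♦

Counting follows from sampling by the method of Jerrum, Valiant and Vazirani [1986].

**Lemma 4.** *If the instances on a class of networks have a polynomial ε-sampler, then they have an FPRAS.*

**Proof.** Split an interval $[l_{ij},u_{ij}]$ containing more than one integer into halves. Estimate the probability of each half within ε/(10mK), with failure probability at most 1/(4mK). Keep the half with the larger estimate. Its probability is at least 2/5, so its estimate has relative error at most ε/(4mK).

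After at most mK such steps, a single solution μ remains. Then Z equals exp(−f(μ)) divided by the product of the probabilities of the retained halves. ♦

On networks of bounded treewidth, dynamic programming samples exactly in time polynomial in m and the range. Theorem 2 and Lemma 4 thus give a polynomial ε-sampler and an FPRAS for these networks.

## 4. Transformation to Counting Ideals

We first remove the dependence on the magnitudes of the costs. Put

$$\Lambda=m\ln(2U+1)+\ln(1/\varepsilon).$$

From now on we also denote arcs by single letters.

**Lemma 5.** *In polynomial time we can find an optimal solution μ\* and oracles for convex functions $c_e:\mathbb Z\to[0,\infty)$, with $c_e(0)=0$ and slopes in [−Λ, Λ], that have the following property. Let 𝒳 be any set of at most $(2U+1)^m$ integer tensions that includes all those with $\max_e|t_e|\le U$. Then the distribution on 𝒳 proportional to $\exp(-\sum_e c_e(t_e))$ is within distance ε of the distribution of the tension of μ − μ\*, where μ ∼ π.*

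**Proof.** The algorithm of Ahuja, Hochbaum and Orlin [2003] finds μ\*, with tension t\*, and a circulation y such that $t^*_e$ minimizes $F_e(t)-y_et$ on every arc. The function

$$F_e(t_e^*+t)-F_e(t_e^*)-y_et$$

is convex, nonnegative, and zero at t = 0. Circulations are orthogonal to tensions, so these functions define the same Gibbs distribution, translated by μ\*.

Obtain $c_e$ by keeping the value 0 at the origin and clipping all slopes, including the infinite ones, to [−Λ, Λ]. Binary search locates the two clipping points. Wherever a value changes, both the old and the new value are at least Λ. The affected tensions in 𝒳 therefore have total weight at most ε, both before and after clipping. The other tensions keep their weights, which sum to at least 1. ♦

Whenever a sampler based on Lemma 5 produces an infeasible solution, we return μ\* instead.

An *ideal* of a partial order is a downward closed subset. Approximately counting ideals is equivalent to #BIS (Dyer, Goldberg, Greenhill and Jerrum [2004]). Fixing whether an element belongs to the ideal leaves a smaller problem of the same kind. So an FPRAS for ideals also gives a polynomial almost uniform sampler (Jerrum, Valiant and Vazirani [1986]).

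**Lemma 6.** *An O(ε)-sampler for (1) is obtained by drawing one ideal, within distance ε of uniform, from a partial order constructed in time polynomial in m, U and 1/ε.*

**Proof.** Apply Lemma 5, taking for 𝒳 the tensions with $\max|t_e|\le U$. All potentials then lie in [−nU, nU]. Let the Boolean variable $s_{i,a}$ mean $\mu_i\ge a$, and impose $s_{i,a+1}\Rightarrow s_{i,a}$. The variable is a constant if i = 0 or a ∉ (−nU, nU].

Write $z_+=\max\{z,0\}$. On [−U, U], each $c_e$ is a combination of the functions $(t-k)_+$ and $(-t-k)_+$, 0 ≤ k < U, with coefficients in [0, Λ]. Moreover, $(\mu_i-\mu_j-k)_+$ is the number of a for which $s_{i,a}\Rightarrow s_{j,a-k}$ is violated.

The bounds $|t_e|\le U$ are thus ordinary implications. The weight is a product over $J\le 4nmU^2$ *soft* implications, each contributing a factor exp(−λ), 0 ≤ λ ≤ Λ, when violated.

Let $q=\lceil 4nmU^2/\varepsilon\rceil$. For a soft implication s ⇒ s′, introduce Boolean variables with

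$$y_1\ge\dots\ge y_q,\quad y_q\le s,\quad y_q\le s',\qquad y'_1\le\dots\le y'_q,\quad y'_q\ge s.$$

They have q² assignments if (s, s′) = (1, 0), and q(q + 1) assignments otherwise. Hence $\lfloor\lambda/\ln(1+1/q)\rfloor$ copies of this construction reproduce the penalty λ within 1/q. Up to a common constant, every weight is reproduced within a factor exp(ε).

Only ordinary implications remain. After propagating constants and contracting cycles, their solutions are the ideals of a partial order. ♦

Conversely, ideals are the solutions of (1) with zero costs, $0\le\mu_i-\mu_0\le1$ for all i, and $0\le\mu_i-\mu_j\le1$ whenever i precedes j. Together with Theorem 2 and Lemmas 4 and 6, this proves the following theorem.

**Theorem 3.** *An ε-sampler for (1) is obtained in polynomial time from O(log U) almost uniform ideals of partial orders of polynomial size. The following are equivalent: (a) #BIS has an FPRAS; (b) problem (1) has a polynomial ε-sampler; (c) problem (1) has an FPRAS.*

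Theorem 1 also shows how much can be done without any assumption on #BIS. We use the following result of Lovász and Vempala [2006]. Let a convex body in $\mathbb R^n$ contain a given ball of radius $r_1$ and have diameter at most $r_2$. Let g be a convex, λ-Lipschitz function on it with a known minimizer. Given membership and evaluation oracles, the density proportional to exp(−g) can be sampled within distance ε in time polynomial in n, $\log(r_2/r_1)$, $\log(2+\lambda r_2)$ and 1/ε.

**Theorem 4.** *On every network we can generate in polynomial time a real vector Y that has a coupling with X ∼ π in which ‖X − Y‖ ≤ n with probability at least 1 − 2ε. If this is possible with $n^{1-c}$ in place of n for a constant c > 0, then #BIS has an FPRAS.*

**Proof.** Apply Lemma 5 with the same 𝒳 as in Lemma 6, and interpolate each $c_e$ linearly. Let $\bar\pi$ be the resulting continuous Gibbs distribution on the polytope defined by $|\mu_i-\mu_j|\le U$ for (i, j) ∈ A. This polytope contains $[-\frac12,\frac12]^n$ and lies in $[-nU,nU]^n$. The cost is 2mΛ-Lipschitz and is minimized at 0. Hence $\bar\pi$ can be sampled within distance ε in polynomial time.

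Apply Theorem 1 to the costs $c_e(t/\alpha)$ on [−αU, αU], and divide by α. This couples the Gibbs distributions on $\mathbb Z^n$ and on $\alpha^{-1}\mathbb Z^n$ within distance n. As α → ∞, the second converges weakly to $\bar\pi$. By compactness a subsequence of the couplings converges, and its limit still has distance at most n. Adding μ\* to a sample of $\bar\pi$ proves the first assertion.

For the second, take a partial order on d elements. Let θ be the probability that a given element belongs to a uniform ideal. Join k copies of the corresponding instance in series, using the given element of each copy as the reference node of the next. Then n = kd, and the potential of the given element in the last copy is binomial with parameters k and θ.

Thus Y estimates θ within $d^{1-c}k^{-c}+O(k^{-1/2})$ with probability at least 2/3. A polynomial value of k achieves any inverse polynomial accuracy, and taking medians makes failure unlikely. Fixing one element at a time, as in Lemma 4, gives an FPRAS for ideals. ♦

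## 5. Algorithm for Planar Networks

Suppose that G is planar. By Theorem 2 it suffices to construct an O(ε)-sampler whose running time is polynomial in m, U and 1/ε.

Let (V, E) be the directed planar dual of G. It is connected and may have loops and parallel arcs. The integer tensions of G are exactly the integer circulations of (V, E). For $x\in\mathbb Z^E$, let ∂x be the vector of inflows minus outflows. Let $\chi_i$ be the unit vector of node i. Raising $x_e$ by one on e = (p, q) adds $\chi_q-\chi_p$ to ∂x.

Fix a spanning tree T of (V, E). Put $\delta=\varepsilon/(mU^2)$ and γ = 1 − exp(−δ). Define

$$w_e(t)=\exp(-c_e(t)-\delta t^2),$$

except that $w_e(t)=0$ when e ∉ T and |t| > U. Then

$$w_e(t-1)\,w_e(t+1)\le \exp(-2\delta)\,w_e(t)^2. \tag{5}$$

Let $w(x)=\prod_e w_e(x_e)$ and $W(b)=\sum_{\partial x=b}w(x)$. The flows on T are determined by b and the other flows. Hence W(b) is a positive sum of at most $(2U+1)^m$ nonzero terms whenever the integer vector b sums to zero.

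By Lemma 5, it suffices to sample a circulation with probability proportional to w. Indeed, the terms $\delta t^2$ only decrease weights. They do so by a factor of at most exp(ε) on circulations with $\max|x_e|\le U$, and the remaining circulations had probability at most ε.

Lemmas 7–10 use only (5) and the supports of the functions $w_e$.

Fix an integer vector b with sum −1. Let $S_i$ be the set of x with w(x) > 0 and $\partial x=b+\chi_i$, and let $z_i=W(b+\chi_i)$. For an arc e = (p, q), a *move* joins $x\in S_p$ to the member of $S_q$ obtained by raising $x_e$ by one, if that vector has positive weight. For each node a, define the symmetric matrix

$$H^a_{ij}=W(b+\chi_i+\chi_j-\chi_a).$$

Note that $H^a_{ia}=z_i$.

**Lemma 7.** *Let $h\in\mathbb R^V$ satisfy $\sum_i z_ih_i=0$. There is a real flow Φ on the moves, with net outflow $h_iw(x)$ at every $x\in S_i$, such that for every node a*

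$$\gamma\sum_{x\in S_a}\ \sum_{\text{moves } xy}\frac{\Phi(x,y)^2}{w(x)}\ \le\ -h^{\mathsf T}H^ah. \tag{6}$$

**Proof.** We use induction on the number of arcs outside T.

*Case 1: E = T.* Each $S_i$ consists of one vector $x^i$, and the moves form a copy of T. The prescribed outflows determine a flow $\Phi_e$ on each arc. Root T at a.

We have $H^a_{ij}=w(x^i+x^j-x^a)$. Thus $H^a_{ij}z_a/(z_iz_j)$ is a product of factors $\theta_e$ over the arcs common to the paths from a to i and from a to j. Here

$$\theta_e=\frac{w_e(t)\,w_e(t\pm2)}{w_e(t\pm1)^2}\le\exp(-2\delta),$$

where $t=x^a_e$ and the sign is given by the orientation of e. Let $\Theta_e$ be the product of the factors on the arcs strictly between a and e. The product over the common arcs equals $1-\sum\Theta_e(1-\theta_e)$, summed over those arcs. Since $\sum z_ih_i=0$,

$$-h^{\mathsf T}H^ah=\frac1{z_a}\sum_{e\in T}\Theta_e(1-\theta_e)\Phi_e^2.$$

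All terms are nonnegative. For arcs incident to a we have $\Theta_e=1$ and $1-\theta_e\ge\gamma$. This gives (6).

*Case 2: there is an arc e = (p, q) outside T.* Fixing $x_e=t$ leaves a problem without e, with the vector $b^t=b+t(\chi_p-\chi_q)$. Denote its data by $S_i^t$, $z_i^t$ and $H^t$, suppressing a, and denote its weights by w′. Then

$$z_i=\sum_tw_e(t)z_i^t,\qquad H=\sum_tw_e(t)H^t.$$

Since $b^t+\chi_p=b^{t+1}+\chi_q$, we also have

$$S_p^t=S_q^{t+1},\qquad z_p^t=z_q^{t+1},\qquad H^t\chi_p=H^{t+1}\chi_q. \tag{7}$$

Define $\beta_t$ by $\beta_tz_p^t=\sum_{s\le t}w_e(s)\sum_iz_i^sh_i$. Then $\beta_{-U-1}=\beta_U=0$. For −U ≤ t < U and $x'\in S^t_p$, send $\beta_tw'(x')$ units from (t, x′) to (t + 1, x′).

The outflow still required at (t, x′), for $x'\in S_i^t$, is $w_e(t)w'(x')h_i^t$, where

$$h^t=h+v^t/w_e(t),\qquad v^t=-\beta_t\chi_p+\beta_{t-1}\chi_q.$$

The definition of β and (7) give $\sum_iz_i^th_i^t=0$. We complete Φ with the flows supplied by induction, multiplied by $w_e(t)$. Their contribution to the left side of (6) is at most $-\sum_tw_e(t)(h^t)^{\mathsf T}H^th^t$.

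By (7), $\sum_tH^tv^t=0$. Put $d_t=H^t_{pq}$, so that $H^t_{pp}=d_{t+1}$ and $H^t_{qq}=d_{t-1}$. Expanding the quadratic forms gives

$$\sum_tw_e(t)(h^t)^{\mathsf T}H^th^t-h^{\mathsf T}Hh=\sum_{t=-U}^{U}\frac{\beta_t^2d_{t+1}-2\beta_t\beta_{t-1}d_t+\beta_{t-1}^2d_{t-1}}{w_e(t)}. \tag{8}$$

For |t| < U, inequality (5) implies

$$\frac{2|\beta_t\beta_{t-1}|}{w_e(t)}\le\exp(-\delta)\left(\frac{\beta_{t-1}^2}{w_e(t-1)}+\frac{\beta_t^2}{w_e(t+1)}\right).$$

Hence the right side of (8) is at least

$$\gamma\sum_{t=-U}^{U-1}\beta_t^2\left(\frac{d_{t+1}}{w_e(t)}+\frac{d_t}{w_e(t+1)}\right). \tag{9}$$

If a = p, then $d_{t+1}=z_p^t$. The first terms of (9) are then exactly the contribution to (6) of the moves on e at their lower ends. If a = q, then $d_t=z_p^t$, and the second terms are the contribution at their upper ends. For other a, these moves contribute nothing. So (9) covers the moves on e in every case, including p = q, and (6) follows. ♦

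Write $W_{ij}=W(\chi_i-\chi_j)$ and $W_0=W(0)=W_{ii}$.

**Lemma 8.** *For all nodes i, j, a and every integer vector c with sum zero,*

*(a) $W(c+\chi_i-\chi_a)\,W(c-\chi_i+\chi_a)\le W(c)^2$, and in particular $W_{ia}W_{ai}\le W_0^2$;*

*(b) $W_{ia}W_{aj}\le2W_{ij}W_0$.*

**Proof.** For any vector y, apply (6) to $h=y-(z^{\mathsf T}y/z_a)\chi_a$. Its left side is nonnegative, so $z_a\,y^{\mathsf T}H^ay\le(z^{\mathsf T}y)^2$. For (a), take $b=c-\chi_i$ and $y=\chi_i$. For (b), take $b=-\chi_j$ and $y=\chi_i/z_i+\chi_j/z_j$, and use $y^{\mathsf T}H^ay\ge2H^a_{ij}/(z_iz_j)$. ♦

We now describe the state space of the algorithm. The *class* $\Omega_{ij}$ consists of the x with w(x) > 0 and $\partial x=\chi_i-\chi_j$. All the $\Omega_{ii}$ are the same class $\Omega_0$ of circulations. Let Ω be the union of the classes, and let ν(x) = w(x)/W(∂x) be the probability of x within its class.

Two states are *adjacent* if they differ by one unit on one arc. For a function g on Ω, put

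$$\mathcal E(g)=\sum_{\text{adjacent }\{x,y\}}\min\{\nu(x),\nu(y)\}\,(g(x)-g(y))^2.$$

Let $\bar g_{ij}$ and $\bar g_0$ be the ν-means of g on the classes. Set $C_0=12mU\sqrt{|V|/\gamma}$.

**Lemma 9.** *For every g,*

$$|\bar g_{uv}-\bar g_0|\le C_0\sqrt{\mathcal E(g)}\ \text{ for all }u,v,\qquad\sum_{x\in\Omega_0}\nu(x)|g(x)-\bar g_0|\le C_0\sqrt{\mathcal E(g)}.$$

**Proof.** Let τ assign values in [−U, U] to some arcs outside T. A superscript τ restricts a total weight, a mean, or the sum $\mathcal E$ to states that agree with τ.

Delete the arcs fixed by τ. Apply Lemma 7 with $b=-\chi_v-\partial\tau$ and $h=\chi_u/z_u-\chi_v/z_v$. We keep the weight of the deleted arcs as a constant factor, which scales both sides of (6) equally. Then $S_a$ is the part of $\Omega_{av}$ that agrees with τ, and

$$-h^{\mathsf T}H^ah\le 2W^\tau_{ua}/(W^\tau_{uv}W^\tau_0).$$

The difference $\bar g^\tau_{uv}-\bar g^\tau_0$ is the sum of Φ(x, y)(g(x) − g(y)) over the moves. We apply the Cauchy–Schwarz inequality, using $1/\min\{\nu(x),\nu(y)\}\le1/\nu(x)+1/\nu(y)$, and obtain

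$$(\bar g^\tau_{uv}-\bar g^\tau_0)^2\le\frac{2\sum_aW_{av}W^\tau_{ua}}{\gamma\,W^\tau_{uv}W^\tau_0}\;\mathcal E^\tau(g). \tag{10}$$

For empty τ, Lemma 8(b) bounds the fraction by 4|V|/γ. This proves the first inequality.

For the second, reveal the arcs outside T in a fixed order. Together they determine a circulation. Consider the step that reveals e = (u, v), after the earlier arcs have received values σ. For −U ≤ k < U, let

$$\tau=(\sigma,k),\qquad\tau'=(\sigma,k+1),\qquad\rho=w_e(k+1)/w_e(k).$$

Raising $x_e$ by one shows that $\rho W^\tau_{ua}=W^{\tau'}_{va}$ for every a. Therefore (10) becomes

$$W_0^\tau W_0^{\tau'}(\bar g^\tau_{uv}-\bar g_0^\tau)^2\le\frac2\gamma\Big(\sum_aW_{av}W_{va}^{\tau'}\Big)\mathcal E^\tau(g). \tag{11}$$

The same operation matches the states of $\Omega_{uv}$ that agree with τ to the states of $\Omega_0$ that agree with τ′. Let $\mathcal F^\tau$ be the part of $\mathcal E(g)$ contributed by the matched pairs. The Cauchy–Schwarz inequality gives

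$$(\bar g^\tau_{uv}-\bar g_0^{\tau'})^2\le\frac{W_{uv}+W_0/\rho}{W^\tau_{uv}}\,\mathcal F^\tau,$$

that is,

$$W_0^\tau W_0^{\tau'}(\bar g^\tau_{uv}-\bar g_0^{\tau'})^2\le(W_{uv}W_{vu}^{\tau'}+W_0W_0^\tau)\,\mathcal F^\tau. \tag{12}$$

Take square roots in (11) and (12), and sum over σ and k. The quantities $\mathcal E^\tau(g)$ sum to at most $\mathcal E(g)$, and so do the $\mathcal F^\tau$. By Lemma 8(a), their coefficients sum to at most $2|V|W_0^2/\gamma$ and $2W_0^2$, respectively. Hence

$$\sum_{\sigma,k}\sqrt{W_0^\tau W_0^{\tau'}}\;|\bar g_0^\tau-\bar g_0^{\tau'}|\le3W_0\sqrt{|V|\mathcal E(g)/\gamma}. \tag{13}$$

For fixed σ, write $M_k=W_0^{(\sigma,k)}$ and $g_k=\bar g_0^{(\sigma,k)}$. The sequence $M_k$ is log-concave, by (5) and by Lemma 8(a) for the network without the revealed arcs. Let k\* be its mode. Every term between k and k\* is at least $M_k$, so

$$\sum_kM_k|g_k-\bar g_0^\sigma|\le2\sum_kM_k|g_k-g_{k^*}|\le4U\sum_k\sqrt{M_kM_{k+1}}\,|g_k-g_{k+1}|.$$

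By (13), revealing e changes the conditional mean of g by at most $12U\sqrt{|V|\mathcal E(g)/\gamma}$ in expected absolute value. Summing over at most m arcs completes the proof. ♦

Suppose that we know numbers $\hat W_{ij}$ within a factor 6 of $W_{ij}/W_0$. Let $0<\eta\le1/(12|V|^2)$. Define a distribution Π on Ω, proportional to w(x) on $\Omega_0$ and to $\eta w(x)/\hat W_{ij}$ on $\Omega_{ij}$ for i ≠ j. Then

$$\Pi(\Omega_0)\ge1-6\eta|V|^2,\qquad\Pi(x)\ge\eta\,\nu(x)/12. \tag{14}$$

Let P be the following Markov chain. With probability 1/2 it stays at x. Otherwise it proposes to change a uniformly chosen arc by ±1. It accepts the proposed vector y with probability min{1, Π(y)/Π(x)}, where Π is zero outside Ω. The chain is reversible with respect to Π and has nonnegative eigenvalues.

**Lemma 10.** *Start P from a distribution λ on $\Omega_0$ with λ ≤ 3ν. After k steps its $\ell_1$ distance from Π is at most $\sqrt{C_1/2k}$, where $C_1=768\,mC_0^2/\eta$.*

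**Proof.** Take inner products with respect to Π, and put φ = λ/Π − 1. By (14),

$$\langle g,(I-P)g\rangle\ge\eta\,\mathcal E(g)/(48m).$$

By Lemma 9, $|\langle\varphi,g\rangle|=|\mathbb E_\lambda g-\mathbb E_\Pi g|\le4C_0\sqrt{\mathcal E(g)}$. Hence $\langle\varphi,g\rangle^2\le C_1\langle g,(I-P)g\rangle$ for every g.

Choose $g=\sum_{s<2k}P^s\varphi$. Since the eigenvalues of P lie in [0, 1],

$$\langle g,(I-P)g\rangle=\langle g,\varphi-P^{2k}\varphi\rangle\le\langle g,\varphi\rangle.$$

So $\langle\varphi,g\rangle\le C_1$. For the same reason, $\langle\varphi,g\rangle\ge2k\langle P^k\varphi,P^k\varphi\rangle$. The $\ell_1$ distance is at most $\langle P^k\varphi,P^k\varphi\rangle^{1/2}$. ♦

It remains to obtain the estimates $\hat W_{ij}$ and a starting distribution. Let $L=\lceil m^2U\Lambda\rceil$. In *stage* r, for r = 0, …, L, replace $c_e(t)$ by

$$(1-r/L)\,\Lambda|t|+(r/L)\,c_e(t).$$

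Condition (5) holds in every stage, and stage L has the desired weights. Every state satisfies $\sum_e|x_e|\le m^2U$, and $0\le c_e(t)\le\Lambda|t|$. From one stage to the next, each weight is therefore multiplied by a number in [1, 3]. Consequently ν and the ratios $W_{ij}/W_0$ change by a factor of at most 3.

In stage 0, we have $1\le W_0\le1+\varepsilon$. Suppose that the shortest undirected paths between i and j have length d and that there are $N_{ij}$ of them. The unit flows on these paths have total weight $N_{ij}\exp(-(\Lambda+\delta)d)$. Every other member of $\Omega_{ij}$ has weight at most exp(−(Λ + δ)(d + 1)). So the paths account for $W_{ij}$ within a factor 1 + ε, and breadth-first search supplies the initial estimates.

Set

$$\eta=\frac1{12|V|^2(L+1)},\qquad\kappa=\frac{\varepsilon\eta}{240(L+1)},\qquad k=\lceil C_1/\kappa^2\rceil.$$

Suppose that valid estimates are known for stages 0, …, r. A *pass to stage r* starts at x = 0 and runs the chain of each of these stages for k steps. It is abandoned if a stage before r ends outside $\Omega_0$.

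Let $\Pi^r$ be the stationary distribution in stage r, and let $s_r=\prod_{j<r}\Pi^j(\Omega_0)$. By (14), $s_r\ge1/2$. We claim that the probabilities with which a pass reaches the various final states are within $\ell_1$ distance (r + 1)κ of $s_r\Pi^r$.

For r = 0 the claim is Lemma 10, since the point mass at 0 is at most 3ν. For the inductive step, the restriction of $s_r\Pi^r$ to $\Omega_0$ is $s_{r+1}$ times the distribution ν of stage r. That distribution is an admissible start in stage r + 1. Neither restriction nor running a chain increases the earlier error, so the claim follows.

Every class has mass at least η/24 under $s_r\Pi^r$. A pass therefore reaches each class with its ideal probability, up to relative error ε/10. By Chernoff's bound, $O(\eta^{-1}\log(L|V|/\varepsilon))$ independent passes estimate all the ratios

$$\Pi^r(\Omega_{ij})/\Pi^r(\Omega_0)=\eta W_{ij}/(W_0\hat W_{ij}),\qquad i\ne j,$$

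within a factor 2, with failure probability at most ε/L. This gives $W_{ij}/W_0$ within a factor 2 in stage r, and hence within a factor 6 in stage r + 1.

Finally, we repeat passes to stage L until one ends in $\Omega_0$, and return its final state. If O(log(1/ε)) attempts all fail, we return 0. The output is within distance O(ε) of the desired distribution. All parameters are polynomial in m, U and 1/ε. Theorem 2 and Lemma 4 now give the result of this section.

**Theorem 5.** *If the network G, including node 0, is planar, then problem (1) with arbitrary convex costs has an ε-sampler and an FPRAS whose running times are polynomial in m, log U and 1/ε.*

## 6. Applications of Sampling and Counting

**Application 1. Random Surfaces**

Take a finite subset of the square lattice with connected complement, and fix integer heights outside it. Give each lattice edge a convex energy of the height difference, with a finite range that may be exponentially large. The energies β|t| and βt² give the solid-on-solid and discrete Gaussian models with these ranges. Zero energy on an interval gives uniform integer Lipschitz functions.

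Contracting the exterior to node 0 yields a planar instance of (1). Theorem 5 therefore samples the surface and approximates its partition function, at every temperature and for every feasible boundary condition. The energies may differ from edge to edge. Floors, ceilings and external fields at interior sites generally destroy planarity. For such models we obtain only Theorems 3 and 4.

**Application 2. Project Scheduling**

Integer event times with lower and upper time lags are solutions of (1). With zero costs, Z is the number of feasible schedules. Convex penalties on slack or duration favor cheaper schedules.

By Theorem 3, refining the time unit does not make approximate counting harder than #BIS, even when the horizon becomes exponentially long. By Theorem 4, a random schedule can always be generated up to an error of n time units, however long the horizon. If the network, including its deadline arcs, is planar, Theorem 5 removes this error.

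**Application 3. Dial-a-Ride Scheduling and Isotonic Regression**

The dial-a-ride model of Ahuja, Hochbaum and Orlin [2003] links each stop to node 0 and to the next stop. It also links each pickup to its delivery. If at most q customers are on board at once, the network has treewidth at most q + 2. For fixed q, Section 3 gives a polynomial sampler and an FPRAS for the weighted schedules of a route.

For isotonic regression on a chain, the network is a path together with node 0, which is planar. With independent log-concave errors and a uniform prior on bounded monotone integer sequences, π is the posterior distribution. Theorem 5 samples it in time polynomial in the number of observations, the number of digits of precision, and 1/ε.

## REFERENCES

Ahlswede, R., and D.E. Daykin. 1978. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **43**, 183-185.

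Ahuja, R.K., D.S. Hochbaum, and J.B. Orlin. 2003. Solving the convex cost integer dual network flow problem. *Management Science* **49**, 950-964.

Ahuja, R.K., D.S. Hochbaum, and J.B. Orlin. 2004. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica* **39**, 189-208.

Brändén, P., and J. Huh. 2020. Lorentzian polynomials. *Annals of Mathematics* **192**, 821-891.

Brändén, P., J. Leake, and I. Pak. 2023. Lower bounds for contingency tables via Lorentzian polynomials. *Israel Journal of Mathematics* **253**, 43-90.

Chen, X., M. Dyer, L.A. Goldberg, M. Jerrum, P. Lu, C. McQuillan, and D. Richerby. 2015. The complexity of approximating conservative counting CSPs. *Journal of Computer and System Sciences* **81**, 311-329.

Dyer, M., L.A. Goldberg, C. Greenhill, and M. Jerrum. 2004. The relative complexity of approximate counting problems. *Algorithmica* **38**, 471-500.

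Goldberg, L.A., and M. Jerrum. 2007. The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing* **16**, 43-61.

Hochbaum, D.S., and J.G. Shanthikumar. 1990. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* **37**, 843-862.

Holley, R. 1974. Remarks on the FKG inequalities. *Communications in Mathematical Physics* **36**, 227-231.

Iwata, S., and M. Shigeno. 2002. Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization. *SIAM Journal on Optimization* **13**, 204-211.

Jerrum, M., A. Sinclair, and E. Vigoda. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM* **51**, 671-697.

Jerrum, M., L.G. Valiant, and V.V. Vazirani. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* **43**, 169-188.

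Kannan, R., and S. Vempala. 1997. Sampling lattice points. *Proceedings of the 29th ACM Symposium on Theory of Computing*, 696-700.

Karlin, S., and Y. Rinott. 1980. Classes of orderings of measures and related correlation inequalities. I. *Journal of Multivariate Analysis* **10**, 467-498.

Lagarias, J.C. 1985. The computational complexity of simultaneous Diophantine approximation problems. *SIAM Journal on Computing* **14**, 196-209.

Lee, Y.T., R. Shen, and K. Tian. 2021. Structured logconcave sampling with a restricted Gaussian oracle. *Proceedings of the 34th Conference on Learning Theory*.

Lovász, L., and S. Vempala. 2006. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 57-68.

Luby, M., D. Randall, and A. Sinclair. 2001. Markov chain algorithms for planar lattice structures. *SIAM Journal on Computing* **31**, 167-192.

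Murota, K. 2003. *Discrete Convex Analysis*. SIAM, Philadelphia.

OpenAI. 2026. Preprints on approximate counting of common matroid bases and of contingency tables, github.com/openai/math. (Cited from memory, for attribution only.)

Sheffield, S. 2005. Random surfaces. *Astérisque* **304**. arXiv:math/0304049.
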